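\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\uF}{\underline{F}}
\newcommand{\uf}{\underline{f}}
\newcommand{\dc}{(\mathrm{rSSTP}_{\mathrm{dc1}})}
\newcommand{\nc}{(\mathrm{rSSTP}_{\mathrm{nc}})}

\begin{document}

\title{The approximability of the rooted two-stage stochastic Steiner tree problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the rooted two-stage stochastic Steiner tree problem the first-stage edges have to form a tree.
We consider explicitly listed scenarios whose edge costs are proportional to the first-stage costs only up to a factor $\kappa$.
For every fixed $\kappa\ge3$ we give a polynomial-time algorithm with ratio $\ln\kappa-\ln\ln\kappa+28$, and we show that ratio $\ln\kappa-\ln\ln\kappa-1$ is impossible unless $\mathsf{P}=\mathsf{NP}$.
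With unrestricted costs the problem is equivalent to the group Steiner tree problem, up to a factor $2$ in the ratio and a polynomial change in size.
Finally, Zey's directed formulations have integrality gap $\Omega(n)$ on $n$ vertices, and a family of nested cuts makes the gap polylogarithmic in $n$ and the number of scenarios.
\end{abstract}

\section{Introduction}

The \emph{Steiner tree problem} asks for a cheapest set of edges connecting given terminals in an undirected graph.
In its two-stage stochastic version (SSTP) some edges are bought while only a list of possible scenarios is known.
Then one scenario occurs, with its own terminals and prices, and the network has to be completed.
The \emph{rooted} version (rSSTP), as defined by Zey \cite{Zey}, requires that the part built in advance is one tree growing from a root.

Formally, an instance of the rSSTP consists of a connected graph $G=(V,E)$ with $n$ vertices, a root $r\in V$, first-stage costs $c^0\in\mathbb{Q}_{\ge0}^E$, and a list $\cK=\{1,\dots,K\}$ of scenarios.
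Scenario $k$ has a probability $p^k>0$, costs $c^k\in\mathbb{Q}_{\ge0}^E$, and a terminal set $T^k\ni r$.
We have to choose a tree $E^0$ containing $r$, possibly without edges, and edge sets $E^1,\dots,E^K$ such that $E^0\cup E^k$ connects $T^k$ for every $k$.
The goal is to minimize $c^0(E^0)+\sum_{k\in\cK}p^kc^k(E^k)$.

Integer programming models for these problems allow arbitrary vectors $c^k$.
The classical constant-factor approximations assume instead that every $c^k$ is a multiple of $c^0$, i.e., that all prices rise at the same rate.
We determine what it costs to drop this assumption in the rooted problem.
An instance has \emph{distortion at most $\kappa$} if there are numbers $\sigma^1,\dots,\sigma^K>0$ with
\begin{equation}\label{eq:distortion}
\sigma^kc^0_e\ \le\ c^k_e\ \le\ \kappa\,\sigma^kc^0_e\qquad\forall k\in\cK,\ \forall e\in E.
\end{equation}
The inflation factors $\sigma^k$ are unrestricted, and $\kappa=1$ is the proportional case.
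Replacing $c^k$ by $\sigma^kc^0$ leads to ratio $\cO(\kappa)$.
To our knowledge, no better bound depending on $\kappa$ alone has been published.

\paragraph{Results.}
Our main result locates the approximation threshold up to an additive constant.
Let
\[
\Lambda(\kappa):=\ln\kappa-\ln\ln\kappa .
\]
For every fixed $\kappa\ge3$, instances with distortion at most $\kappa$ can be approximated within $\Lambda(\kappa)+28$ in polynomial time (Theorem~\ref{thm:upper}), but not within $\Lambda(\kappa)-1$ unless $\mathsf{P}=\mathsf{NP}$ (Theorem~\ref{thm:lower}).
The ratio does not depend on the graph, the number of scenarios, the number of terminals, or the inflation factors.
The exponent of the running time is $\cO(\kappa\log\kappa)$.

If $\kappa$ is part of the input, we obtain ratio $\cO(\log^2\kappa)$ with running time exponent $\cO(\log\kappa)$ (Theorem~\ref{thm:fast}).
For arbitrary costs, the rSSTP and the group Steiner tree problem reduce to each other with a loss of at most $2$ (Theorem~\ref{thm:gst}).
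This gives ratio $\cO(\log^2(nK))$ in polynomial time.
In both bounds the exponent $2$ is optimal unless $\mathsf{NP}$ has quasi-polynomial Las Vegas algorithms (Corollary~\ref{cor:gst}).

The three directed formulations of \cite{Zey} are far from these bounds.
Already with one scenario and two terminals their integrality gap is $\Omega(n)$ and $\Omega(\sqrt\kappa)$ (Theorem~\ref{thm:gap}).
We add polynomially separable cuts that reduce the gap to $\cO(\log^2n\,\log(nK))$ for arbitrary costs (Theorem~\ref{thm:nested}).
All algorithms in this paper use the connectivity of the first stage, and we make no claim for the SSTP without it.

The main algorithm rests on two structural facts.
First, up to a factor $2$, the second-stage cost is a sum of independent terms, one for each terminal of each scenario.
Second, once we have built a good tree for proportional costs, a vertex at distance $h$ from this tree only has to be located with precision $h/\kappa$.
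At this precision the optimum tree falls into blocks of $\cO(\kappa\log\kappa)$ relevant vertices, each of which is much longer than its distance from the tree already built.
Hence the blocks can be bought independently, and a greedy algorithm applies.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:second} decomposes the second stage.
Section~\ref{sec:bounded} proves the threshold for fixed distortion.
Section~\ref{sec:large} treats large and unbounded distortion, and Section~\ref{sec:strength} compares the formulations.

\section{Related work}\label{sec:related}

\paragraph{Approximations.}
For proportional costs and a terminal common to all scenarios, Gupta, P\'al, Ravi, and Sinha \cite{GPRS} obtain a constant ratio with one inflation factor.
Gupta, Ravi, and Sinha \cite{GRS} do so with one factor per scenario.
If the first stage may be disconnected, Gupta, Hajiaghayi, and Kumar \cite{GHK} give a polylogarithmic ratio when all scenarios share one cost vector.
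They also show that scenario-dependent costs make the problem as hard as Label Cover.

Closest to our work is the paper of Ravi and Sinha \cite{RS} on stochastic shortest paths with scenario-dependent metrics.
They relate this problem to the \emph{group Steiner tree problem} (GSTP), in which a cheapest tree through $r$ has to meet each of $g$ given vertex sets.
They obtain a hardness result and a polylogarithmic algorithm that builds a connected first stage.
For two terminals per scenario, the connection used in Theorem~\ref{thm:gst} is theirs.
Lemma~\ref{lem:clients} extends it to arbitrary terminal sets.

The cut relaxation of the GSTP has integrality gap $\cO(\log^2n\log g)$ \cite{GKR,FRT}.
Recent polynomial-time algorithms achieve the ratios $\cO(\log n\log g)$ \cite{HY} and $\cO(\log^2g)$ \cite{Orient}.
The exponent $2$ is optimal under a standard assumption \cite{HK}.

\paragraph{Related publications.}
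Bomze et al.\ \cite{Bomze} introduce a semi-directed formulation for the SSTP, and Leitner et al.\ \cite{Leitner} strengthen it.
Zey \cite{Zey} compares undirected and semi-directed models and gives directed models for the rSSTP.
These comparisons concern inclusions between polytopes and do not bound the gaps.

Several of our tools are standard.
Lemma~\ref{lem:moats} is the moat argument behind the bound of Goemans and Bertsimas \cite{GB}.
Charging a spanning tree to its terminals is familiar from cost sharing, cf.\ \cite{GPRS}.
Lemma~\ref{lem:base} adds penalties to the rounding for connected facility location in \cite{GKKRY}.
Cutting an optimum tree into small parts and buying parts greedily is in the spirit of \cite{BD,Zel}, and the greedy analysis follows \cite{Wolsey}.
A bound of the form $\ln\theta-\ln\ln\theta+\cO(1)$ also appears for covering and facility location problems in \cite{KNS}.
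The lower bound adapts the repeated covering argument of Guha and Khuller \cite{GK}.

\section{Decomposing the second stage}\label{sec:second}

\paragraph{Notations and definitions.}
Let $V_r:=V\setminus\{r\}$ and $T^k_r:=T^k\setminus\{r\}$.
We write $d^0$ for the shortest path distance with respect to $c^0$.
For $k\in\cK$, we write $d^k$ for the distance with respect to $p^kc^k$, so the probability is included.
The distance to a set is the distance to its nearest element.
The set of edges with exactly one end in $S$ is $\delta(S)$.

For $r\in U\subseteq V$, let $Q^k(U)$ be the minimum $p^kc^k$-cost of an edge set that connects every terminal of $T^k$ to some vertex of $U$, and let $Q:=\sum_kQ^k$.
A first-stage tree with vertex set $U$ has optimum second-stage cost $Q(U)$.
Throughout, $E^*$ is the first-stage tree of an optimum solution and $U^*$ is its vertex set.
We put
\[
\OPT_1:=c^0(E^*),\qquad\OPT_2:=Q(U^*),\qquad\OPT=\OPT_1+\OPT_2 .
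\]

Consider edge lengths $w\ge0$ with distance $d$, and a nonempty vertex set $T$.
Let $\cC_\theta(T)$ be the set of components of the graph on $T$ that joins two vertices if their distance is at most $\theta$.
By Kruskal's algorithm, a minimum spanning tree of $T$ with respect to $d$ has length
\begin{equation}\label{eq:kruskal}
\mst(T)=\int_0^\infty\bigl(|\cC_\theta(T)|-1\bigr)\,\mathrm{d}\theta .
\end{equation}
This identity holds for any weights on a complete graph.
Finally, let $N(C,\tau):=\{v\mid d(v,C)\le\tau\}$.
For fixed $\tau$ the sets $N(C,\tau)$ with $C\in\cC_{2\tau}(T)$ are pairwise disjoint.

\begin{lemma}\label{lem:moats}
Every nonnegative vector $x$ on the edges satisfies
\[
\int_0^\infty\sum_{C\in\cC_{2\tau}(T)}x\bigl(\delta(N(C,\tau))\bigr)\,\mathrm{d}\tau\ \le\ \sum_ew_ex_e .
\]
In particular, if $x(\delta(S))\ge1$ for every $S$ separating $T$, then $\mst(T)\le2\sum_ew_ex_e$.
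\end{lemma}
\begin{proof}
For an edge $e=\{u,v\}$ put $a:=d(u,T)$, $b:=d(v,T)$, and $m:=(a+b+w_e)/2\ge\max\{a,b\}$.
The vertex $u$ lies in one of the sets $N(C,\tau)$ only if $\tau\ge a$, and $v$ only if $\tau\ge b$.
For $\tau\ge m$ the vertices of $T$ nearest to $u$ and $v$ are within distance $2\tau$, so $u$ and $v$ lie in the same set.
Hence the coefficient of $x_e$ on the left is at most $(m-a)+(m-b)=w_e$.
Under the additional assumption the integrand is at least $|\cC_{2\tau}(T)|-1$, and \eqref{eq:kruskal} gives the second claim.
\qed
\end{proof}

Fix a scenario $k$ and use the distance $d^k$.
Join the terminals by edges of length $d^k(t,t')$, and join each terminal $t$ to one extra vertex by an edge of length $d^k(t,U)$.
A minimum spanning tree of this graph has length
\begin{equation}\label{eq:M}
M^k(U)=\int_0^\infty\bigl|\{C\in\cC_\theta(T^k)\mid d^k(C,U)>\theta\}\bigr|\,\mathrm{d}\theta .
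\end{equation}
Replacing its edges by shortest paths gives, in polynomial time, a second-stage solution of cost at most $M^k(U)$.

Order $T^k$ arbitrarily with $r$ first, and call the first terminal of a component in $\cC_\theta(T^k)$ its \emph{leader}.
A \emph{client} is a pair $j=(k,t)$ with $t\in T^k_r$.
Its \emph{penalty} $\pi_j$ is the least $\theta$ for which $t$ is not a leader.
Thus $t$ is a leader exactly for $\theta<\pi_j$.
The penalties do not depend on $U$, and they are computable in polynomial time.
We define
\[
f_j(U):=\min\{\pi_j,\,d^k(t,U)\}\qquad\text{and}\qquad F(U):=\sum_jf_j(U).
\]

\begin{lemma}\label{lem:clients}
For arbitrary costs and every $U\ni r$ it holds that
\[
Q(U)\ \le\ \sum_{k\in\cK}M^k(U)\ \le\ F(U)\ \le\ 2Q(U).
\]
\end{lemma}
\begin{proof}
We argue for one scenario $k$ and write $\pi_t$ for $\pi_{(k,t)}$.
The first inequality was observed above.
If a component $C$ is counted in \eqref{eq:M} at level $\theta$, then its leader $t$ is not $r$ and satisfies $\theta<\min\{\pi_t,d^k(t,U)\}$.
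Integrating over $\theta$ gives the second inequality.

For the third, take an inclusion-minimal edge set attaining $Q^k(U)$.
It is a forest, and each of its trees contains exactly one vertex of $U$.
Terminals in $U$ contribute nothing to $F$, and every other terminal lies in one of these trees.
Let $Y$ be such a tree, with length $w(Y)$ under $p^kc^k$ and with vertex $u\in U$.
Let $D$ be the set of its terminals outside $U$, and let $t$ be the first terminal of $D$.

Each component in $\cC_\theta(D)$ is contained in a component in $\cC_\theta(T^k)$, so only its first terminal can be a leader.
Hence at most $|\cC_\theta(D)|-1$ terminals of $D\setminus\{t\}$ are leaders at level $\theta$.
By \eqref{eq:kruskal},
\[
\sum_{t'\in D\setminus\{t\}}\pi_{t'}\le\mst(D).
\]
There is a walk from $t$ to $u$ through all vertices of $Y$ that uses the edges of the $t$--$u$ path once and all other edges twice.
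Therefore $\mst(D)\le2w(Y)-d^k(t,U)$.
We bound the term of $t$ by $d^k(t,U)$ and the other terms by their penalties.
The terminals of $D$ then contribute at most $2w(Y)$.
\qed
\end{proof}

The \emph{gain} of a vertex set $P$ with respect to $U$ is
\[
\Delta_U(P):=F(U)-F(U\cup P).
\]
Since $f_j(U\cup P)$ is the minimum of $f_j(U)$ and the values $f_j(\{v\})$, $v\in P$, the function $\Delta_U$ is nonnegative, monotone, and submodular.

\section{Instances with bounded distortion}\label{sec:bounded}

In this section \eqref{eq:distortion} holds.
We may take for $\sigma^k$ the least ratio $c^k_e/c^0_e$ over the edges with $c^0_e>0$; if there is no such edge, all costs vanish.
For a client $j=(k,t)$ put $t_j:=t$ and $s_j:=p^k\sigma^k$, so that
\begin{equation}\label{eq:sandwich}
s_j\,d^0\ \le\ d^k\ \le\ \kappa\,s_j\,d^0 .
\end{equation}
We keep the true penalties but make the distances proportional:
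\[
\uf_j(U):=\min\{\pi_j,\,s_jd^0(t_j,U)\},\qquad\uF(U):=\sum_j\uf_j(U).
\]
By \eqref{eq:sandwich} we have $\uF\le F\le\kappa\uF$.

\subsection{The base tree}

\begin{lemma}\label{lem:base}
Given a rational $\mu>0$, one can compute in polynomial time a tree $\tilde E$ with vertex set $\tilde U\ni r$ such that
\[
c^0(\tilde E)+\mu\uF(\tilde U)\ \le\ 12\,\OPT_1+24\,\mu\,\OPT_2 .
\]
\end{lemma}
\begin{proof}
Consider the following LP, whose cuts can be separated by minimum cut computations:
\begin{align*}
\min\ \sum_{e\in E}c^0_ex_e&+\mu\sum_j\Bigl(\pi_j\nu_j+s_j\sum_{v\in V}d^0(t_j,v)\,y_{jv}\Bigr)\\
\text{s.t.}\quad\nu_j+\sum_{v\in V}y_{jv}&=1\qquad\forall j\\
x(\delta(S))&\ge\sum_{v\in S}y_{jv}\qquad\forall j,\ \forall S\subseteq V_r\\
x,y,\nu&\ge0 .
\end{align*}
The tree $E^*$ gives a solution of value $\OPT_1+\mu\uF(U^*)$, and $\uF(U^*)\le2\,\OPT_2$ by Lemma~\ref{lem:clients}.
So it suffices to round an optimum LP solution with a loss of $12$.

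A client with $\nu_j>1/3$ has $\uf_j\le\pi_j\le3\pi_j\nu_j$ for every tree.
For each other client let
\[
\rho_j:=3\sum_vd^0(t_j,v)\,y_{jv},\qquad B_j:=\{v\mid d^0(t_j,v)\le\rho_j\}.
\]
By Markov's inequality, $\sum_{v\in B_j}y_{jv}\ge1/3$.
We select a set $Z$ of centers, starting with $r$, which has radius $0$ and ball $\{r\}$.
The clients with $\nu_j\le1/3$ are processed by nondecreasing $\rho_j$.
If $d^0(t_j,Z)>4\rho_j$, then $t_j$ becomes a center with radius $\rho_j$ and ball $B_j$.
In the end each of these clients satisfies
\[
d^0(t_j,Z)\le4\rho_j=12\sum_vd^0(t_j,v)\,y_{jv}.
\]

Two centers $z,z'$ with radii $\rho,\rho'$ satisfy $d^0(z,z')>2(\rho+\rho')$.
Hence their balls are disjoint and at distance at least $d^0(z,z')/2$.
Contract each selected ball to one terminal.
If a cut separates these terminals, its side without $r$ contains some ball $B_j$, so the cut has $x$-value at least $1/3$.
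By Lemma~\ref{lem:moats}, the terminals have a spanning tree of length at most $6\sum_ec^0_ex_e$ in the distance of the contracted graph.

A path in that graph splits, at the terminals it visits, into paths of $G$ between balls.
By the triangle inequality, a path between the terminals of $z$ and $z'$ therefore has length at least $d^0(z,z')/2$.
Thus a minimum spanning tree of $Z$ under $d^0$ has length at most $12\sum_ec^0_ex_e$.
Replace its edges by shortest paths, and let $\tilde E$ be a spanning tree of their union.
\qed
\end{proof}

We call $\tilde E$ the \emph{base tree}.
For $P\subseteq V$, let $\ell(P)$ be the minimum $c^0$-cost of an edge set connecting each vertex of $P$ to $\tilde U$.

\subsection{Cutting the optimum tree into blocks}

The next lemma is the key step.
It replaces the optimum tree by sets whose size is independent of $n$ and $K$, and each of these sets pays for its own connection to the base tree.

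\begin{lemma}\label{lem:blocks}
Let $0<\eps\le1$ and $q:=\lceil2\kappa/\eps\rceil$.
There are sets $P_1,\dots,P_m\subseteq V$ with at most $2q$ vertices each such that
\begin{align}
\sum_{i=1}^m\ell(P_i)&\le(1+\eps)\,\OPT_1,\label{eq:blocks:cost}\\
F(\tilde U\cup P_1\cup\dots\cup P_m)&\le4\,\OPT_2+\uF(\tilde U).\label{eq:blocks:gain}
\end{align}
\end{lemma}
\begin{proof}
Let $h(v):=d^0(v,\tilde U)$.
Choose an inclusion-maximal set $W\subseteq U^*$ with
\begin{equation}\label{eq:net}
d^0(u,v)>\min\{h(u),h(v)\}/\kappa\qquad\text{for all distinct }u,v\in W.
\end{equation}
By maximality, every $v\in U^*$ has some $u\in W$ with $d^0(u,v)\le h(v)/\kappa$.
The sets $P_i$ will partition $W$.

\emph{Proof of \eqref{eq:blocks:gain}.}
We claim that every client $j=(k,t)$ satisfies
\[
f_j(W)\le2f_j(U^*)+\uf_j(\tilde U).
\]
This is clear if $f_j(U^*)=\pi_j$ or $\uf_j(\tilde U)=\pi_j$.
Otherwise $\uf_j(\tilde U)=s_jh(t)$, and $f_j(U^*)=d^k(t,v)$ for some $v\in U^*$.
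Take $u\in W$ with $d^0(u,v)\le h(v)/\kappa$.
Using both inequalities of \eqref{eq:sandwich},
\[
d^k(v,u)\le s_jh(v)\le s_jd^0(t,v)+s_jh(t)\le f_j(U^*)+\uf_j(\tilde U).
\]
The claim follows from $d^k(t,u)\le d^k(t,v)+d^k(v,u)$.
Summing over $j$ and using $F(U^*)\le2\,\OPT_2$ gives \eqref{eq:blocks:gain}.

\emph{Proof of \eqref{eq:blocks:cost}.}
We split $E^*$ into edge-disjoint subtrees and assign each vertex of $W$ to one subtree containing it.
Process the vertices from the leaves to $r$.
Every vertex $v$ passes to its parent an \emph{open} subtree that contains $v$ and has fewer than $q$ assigned vertices.
At $v$, start with the subtree $\{v\}$, and assign $v$ to it if $v\in W$; note that $q\ge2$.
Add the open subtrees of the children one by one, each with its edge to $v$.
Whenever at least $q$ vertices are assigned, \emph{close} the current subtree and restart from $\{v\}$ with no assigned vertex.
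Every closed subtree has between $q$ and $2q$ assigned vertices.
One open subtree remains at the end, and it contains $r$.
Let $P_1,\dots,P_m$ be the sets assigned to all these subtrees $Y_1,\dots,Y_m$.

For the open subtree we have $\ell(P_i)\le c^0(Y_i)$, because $r\in\tilde U$.
For a closed subtree let $h_i:=\min_{v\in P_i}h(v)$.
A tour around $Y_i$ has length $2c^0(Y_i)$ and visits at least $q$ vertices of $P_i$.
By \eqref{eq:net}, these have pairwise distance more than $h_i/\kappa$.
Hence $2c^0(Y_i)\ge qh_i/\kappa$, which gives $h_i\le\eps\,c^0(Y_i)$.
Thus
\[
\ell(P_i)\le c^0(Y_i)+h_i\le(1+\eps)\,c^0(Y_i).
\]
The subtrees are edge-disjoint, so \eqref{eq:blocks:cost} follows.
\qed
\end{proof}

\subsection{The greedy algorithm}

An \emph{$\alpha$-oracle} receives a set $U\supseteq\tilde U$ and considers the minimum of $\ell(P')/\Delta_U(P')$ over all $P'$ with $|P'|\le2q$ and $\Delta_U(P')>0$.
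If there is no such $P'$, it may return nothing.
Otherwise it returns a set $P$ of any size with $\Delta_U(P)>0$, and edges connecting $P$ to $\tilde U$, whose cost divided by $\Delta_U(P)$ is at most $\alpha$ times this minimum.

The algorithm has two parameters, $0<\eps\le1$ and a rational $0<\lambda\le\kappa$.
\begin{enumerate}
\item Buy the base tree of Lemma~\ref{lem:base} for $\mu:=1+\lambda$, and set $U:=\tilde U$.
\item While the oracle returns a set $P$ with edges of cost less than $\Delta_U(P)$, buy these edges and set $U:=U\cup P$.
\item Output a spanning tree of the component of $r$ in the bought edges, together with the second-stage solutions belonging to \eqref{eq:M}.
\end{enumerate}
Each iteration adds a vertex to $U$, so there are at most $n$ iterations.
The output tree contains $U$.
By Lemma~\ref{lem:clients}, the second stage costs at most $F(U)$.

\begin{lemma}\label{lem:greedy}
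With an $\alpha$-oracle, the algorithm returns a solution of cost at most
\[
\Bigl(12+\alpha(1+\eps)\bigl(1+\ln\tfrac{\kappa}{\lambda}\bigr)\Bigr)\OPT_1+(28+24\lambda)\,\OPT_2 .
\]
\end{lemma}
\begin{proof}
Put $L:=\alpha(1+\eps)\OPT_1$ and $R:=4\,\OPT_2+\uF(\tilde U)$.
Define the nonincreasing function
\[
\varphi(\xi):=\begin{cases}1&\text{if }\xi\le R+L,\\ L/(\xi-R)&\text{otherwise.}\end{cases}
\]
Suppose that the current value $\xi=F(U)$ exceeds $R+L$.
By submodularity and \eqref{eq:blocks:gain}, the blocks satisfy $\sum_i\Delta_U(P_i)\ge\xi-R$.
By \eqref{eq:blocks:cost}, the oracle then returns a set whose ratio of cost to gain is at most $L/(\xi-R)<1$.
In particular, the loop ends with $F(U)\le R+L$.

An iteration that lowers $F(U)$ from $\xi$ to $\xi'$ therefore costs at most $\varphi(\xi)(\xi-\xi')\le\int_{\xi'}^\xi\varphi$.
The final value of $F(U)$ equals $\int_0^{F(U)}\varphi$.
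So Step~2 and the second stage together cost at most $\int_0^{F(\tilde U)}\varphi$.
For $\xi>R+L\kappa/\lambda$ we have $\varphi(\xi)\le\lambda/\kappa$.
Using $F(\tilde U)\le\kappa\uF(\tilde U)$, we get
\[
\int_0^{F(\tilde U)}\varphi\ \le\ R+L+L\ln\frac\kappa\lambda+\lambda\uF(\tilde U).
\]
Including the base tree, the total cost is at most
\[
c^0(\tilde E)+(1+\lambda)\uF(\tilde U)+4\,\OPT_2+L\Bigl(1+\ln\frac\kappa\lambda\Bigr).
\]
By Lemma~\ref{lem:base}, the first two terms sum to at most $12\,\OPT_1+24(1+\lambda)\OPT_2$.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $\kappa\ge3$ there is a deterministic algorithm with ratio $\Lambda(\kappa)+28$ for the rSSTP with distortion at most $\kappa$.
Its running time is $n^{\cO(\kappa\log\kappa)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Choose $\eps:=1/\ln\kappa$ and a rational $\lambda$ between $(\ln\kappa)/49$ and $(\ln\kappa)/48$.
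Then $q=\lceil2\kappa\ln\kappa\rceil$.
We obtain a $1$-oracle by enumerating all sets $P$ with $|P|\le2q$.
Each $\ell(P)$ is computed with the Dreyfus--Wagner algorithm \cite{DW} after contracting $\tilde U$.
This gives the running time.

Write $\Lambda=\Lambda(\kappa)$.
For $\kappa\ge3$ we have $\frac12\ln\kappa\le\Lambda\le\ln\kappa$.
In Lemma~\ref{lem:greedy}, the coefficient of $\OPT_2$ is thus at most $28+\frac12\ln\kappa\le\Lambda+28$.
Since $\eps\Lambda\le1$ and $\eps\le1$, the coefficient of $\OPT_1$ is at most
\[
12+(1+\eps)(1+\ln49+\Lambda)\ \le\ \Lambda+13+2(1+\ln49)\ <\ \Lambda+23 .
\]
\qed
\end{proof}

\subsection{A matching lower bound}

We use the theorem of Dinur and Steurer \cite{DS}: for every fixed $\eta>0$ it is $\mathsf{NP}$-hard to approximate set cover on a ground set $X$ within $(1-\eta)\ln|X|$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge3$ be a fixed rational number.
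Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm has ratio $\Lambda(\kappa)-1$ for the rSSTP with distortion at most $\kappa$.
This holds even for unit first-stage costs, equally likely scenarios, and two terminals per scenario.
\end{theorem}
\begin{proof}
Suppose there is such an algorithm, and let $\rho:=\Lambda-1\ge1$ be its ratio.
For $\omega=1/\ln\kappa$ we have
\[
\rho(1+\omega)=\Lambda-1+\omega\Lambda-\omega<\Lambda=\ln(\omega\kappa).
\]
By continuity we can fix a rational $\omega>0$ with $\Gamma:=\rho(1+\omega)\le\ln(\omega\kappa)$.

Take a set cover instance with ground set $X$.
We may assume that its optimum value $\tau$ is known, since we can try all values and abandon a run that makes no progress.
We cover $X$ in rounds.
Let $X'\neq\emptyset$ be the set of elements not yet covered.

The graph of the round has the root $r$, a vertex for each set $S$, and a vertex for each $x\in X'$.
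Its edges are $\{r,S\}$ for all $S$, and $\{S,x\}$ for all $x\in S\cap X'$.
All first-stage costs are $1$.
Each $x\in X'$ gives a scenario with probability $1/|X'|$ and terminals $\{r,x\}$.
In this scenario the edges at $x$ cost $\omega\tau$, and all other edges cost $\kappa\omega\tau$.
The distortion is at most $\kappa$.
Buying the edges from $r$ to an optimum cover shows $\OPT\le(1+\omega)\tau$.
Hence the algorithm returns a solution of cost at most $\Gamma\tau$.

We select the sets whose vertices lie in its first-stage tree.
Let $\beta\tau$ be their number, and let $u$ be the fraction of $X'$ they leave uncovered.
The first stage costs at least $\beta\tau$.
If $x$ is uncovered, no neighbor of $x$ lies in the tree.
The second edge of a path from $x$ to $r$ must then be bought in scenario $x$, at cost $\kappa\omega\tau$.
Consequently,
\[
\beta+\omega\kappa u\le\Gamma .
\]
In particular $\beta\le\Gamma$.
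If $u>0$, then $\ln(\omega\kappa u)\le\omega\kappa u-1\le\Gamma-\beta-1$.
Together with $\Gamma\le\ln(\omega\kappa)$ this yields
\[
\ln(1/u)\ \ge\ \beta+1\ \ge\ \frac{\Gamma+1}{\Gamma}\,\beta .
\]
So every round makes progress.
Over all rounds but the last, the values $\ln(1/u)$ sum to at most $\ln|X|$.
The last round selects at most $\Gamma\tau$ sets.
Altogether we obtain a cover with at most
\[
\Bigl(\frac{\Gamma}{\Gamma+1}\ln|X|+\Gamma\Bigr)\tau
\]
sets.
As $\Gamma$ is a constant and bounded ground sets can be handled exactly, \cite{DS} implies $\mathsf{P}=\mathsf{NP}$.
\qed
\end{proof}

\section{Large and unbounded distortion}\label{sec:large}

We first replace the enumeration of blocks by the recursive greedy algorithm of Chekuri and P\'al \cite{CP}.
Its input is a complete graph on $n$ vertices with nonnegative integer metric lengths, a nonnegative monotone submodular function on the vertices, two end vertices, and positive integers $a,b$.
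Its output is a walk of length at most $b$ between the end vertices, if one exists.
The value of this walk is at least an $\Omega(1/\log(2a))$ fraction of the value of any such walk with at most $a$ edges.
The algorithm needs $(2nb)^{\cO(\log(2a))}$ steps and function evaluations.

\begin{theorem}\label{thm:fast}
Given $\kappa\ge3$ and an instance with distortion at most $\kappa$, one can compute an $\cO(\log^2\kappa)$-approximation in time $n^{\cO(\log\kappa)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Take $\eps=\lambda=1$, so $q=\lceil2\kappa\rceil$.
By Lemma~\ref{lem:greedy}, an $\cO(\log\kappa)$-oracle suffices.
Contract $\tilde U$ into the root and use the resulting first-stage distances.
If the vertices at distance $0$ from the root have positive gain, return them.

Otherwise let $P'$ minimize $\ell(P')/\Delta_U(P')$ among the sets with at most $2q$ vertices and positive gain, and put $a:=\min\{2q,n\}$.
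Shortcutting a tour around the tree for $P'$ gives a walk from the root through $P'$ with at most $a$ hops and length at most $2\ell(P')$.
Let $D>0$ be the length of its longest hop, and round all distances up to multiples of $D/a$.
This preserves the triangle inequality.
The rounded length of the walk is at most $2\ell(P')+D\le4\ell(P')$, and it is at most $a^2$ units of size $D/a$.

We run the algorithm of \cite{CP} with the function $\Delta_U$, for all $\cO(n^2)$ candidates for $D$, all budgets $b\le a^2$, and all end vertices.
We return the walk with the best ratio of cost to gain.
One of the runs has cost at most $4\ell(P')$ and gain $\Omega(\Delta_U(P')/\log\kappa)$.
Since $a\le n$ and $a=\cO(\kappa)$, the running time is as claimed.
\qed
\end{proof}

Now we drop \eqref{eq:distortion} altogether.

\begin{theorem}\label{thm:gst}
\begin{enumerate}
\item[(i)] An rSSTP instance with arbitrary costs can be transformed in polynomial time into a GSTP instance with $\cO(n^2K)$ vertices and groups, such that an $\alpha$-approximate group Steiner tree yields a $2\alpha$-approximate solution.
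\item[(ii)] A GSTP instance can be transformed in polynomial time into an rSSTP instance with one scenario, such that an $\alpha$-approximate solution yields an $\alpha$-approximate group Steiner tree.
With $2\alpha$ in place of the last $\alpha$, it suffices to solve polynomially many one-scenario instances of polynomially bounded distortion.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For a client $j=(k,t)$ let $X_j(\theta):=\{v\mid d^k(t,v)\le\theta\}$.
Then $f_j(U)$ is the measure of the set of all $\theta\in[0,\pi_j)$ with $U\cap X_j(\theta)=\emptyset$.
The set $X_j(\theta)$ takes at most $n$ values.
Each value becomes a group, and its weight is the measure of the corresponding $\theta\in[0,\pi_j)$.
Thus $F(U)$ is the total weight of the groups missed by $U$.

Take $G$ with costs $c^0$.
For every group add a new member, attached to $r$ by an edge whose cost is the weight of the group.
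A first-stage tree $E^0$ with vertex set $U$ extends to a group Steiner tree of cost $c^0(E^0)+F(U)$, and no extension is cheaper.
Conversely, deleting the new leaves from a group Steiner tree gives a first-stage tree.
The claim follows from Lemma~\ref{lem:clients}.

(ii) Let the GSTP instance have a connected graph $H$, costs $c$, and nonempty groups $X_1,\dots,X_g$.
Let $M$ exceed the cost of every spanning tree of $H$.
For every $i$ add a terminal $t_i$, and for every $v\in X_i$ add a path $v,v_i,t_i$ with a new vertex $v_i$.
The first-stage and second-stage costs are
\[
(c_e,M)\text{ on edges }e\text{ of }H,\qquad(0,M)\text{ on }\{v,v_i\},\qquad(M,0)\text{ on }\{v_i,t_i\}.
\]
The only scenario has the terminals $r,t_1,\dots,t_g$.
Every group Steiner tree gives a solution of the same cost.

Conversely, a solution of cost less than $M$ buys edges $\{v_i,t_i\}$ only in the second stage, and all other edges only in the first.
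The path from $t_i$ to $r$ uses some edge $\{v,v_i\}$, so the first-stage tree contains a vertex $v\in X_i$.
Deleting the leaves $v_i$ gives a group Steiner tree that is no more expensive.
A solution of cost at least $M$ is replaced by a spanning tree of $H$.

To bound the distortion, we may assume that the GSTP optimum is positive.
Guess the largest edge cost $D$ in an optimum tree, delete all more expensive edges, and keep the component of $r$.
Now $M:=|V(H)|\,D$ is admissible.
If the constructed graph has $m$ edges, raise all costs below $D/m$ to $D/m$.
This increases the optimum by at most $D$, and hence by a factor of at most $2$.
All costs now lie in $[D/m,M]$, so the distortion is at most $(m|V(H)|)^2$.
\qed
\end{proof}

Hajiaghayi and Yun \cite[Theorem~1.1]{HY} approximate the GSTP within $\cO(\log n\log g)$ in deterministic polynomial time.
Halperin and Krauthgamer \cite{HK} show that, for every fixed $\eta>0$, ratio $\cO(\log^{2-\eta}N)$ on instances of size $N$ is impossible in quasi-polynomial time unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(N^{\mathrm{polylog}\,N})$.
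Theorem~\ref{thm:gst} transfers both results.

\begin{corollary}\label{cor:gst}
The rSSTP with arbitrary costs has a deterministic polynomial-time $\cO(\log^2(nK))$-approximation.
Unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(N^{\mathrm{polylog}\,N})$, no quasi-polynomial-time algorithm has ratio $\cO(\log^{2-\eta}n)$ for a fixed $\eta>0$, even if $K=1$.
The same holds for ratio $\cO(\log^{2-\eta}\kappa)$ when $\kappa$ is part of the input.
\end{corollary}

In particular, under this assumption the exponent of $n$ in Theorem~\ref{thm:upper} has to depend on $\kappa$.

\section{Strength of the formulations}\label{sec:strength}

Let $A$ contain both orientations of every edge, with the costs of that edge, and let $\delta^-(S)$ be the set of arcs entering $S$.
The first directed cut formulation of \cite{Zey} is
\begin{align}
\dc\quad\min\ \sum_{a\in A}c^0_az^0_a&+\sum_{k\in\cK}p^k\sum_{a\in A}c^k_az^k_a\nonumber\\
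\text{s.t.}\quad z^0(\delta^-(S))&\ge z^0(\delta^-(v))\qquad\forall v\in S\subseteq V_r\label{eq:first}\\
(z^0+z^k)(\delta^-(S))&\ge1\qquad\forall k\in\cK,\ \forall S\subseteq V_r\colon S\cap T^k_r\neq\emptyset\label{eq:scenario}\\
z^0,\dots,z^K&\in\{0,1\}^A.\nonumber
\end{align}
It is shown there that this formulation is correct.
It is also shown that, with the additional constraints $z^0+z^k\le\mathbf{1}$ and $z^0(\delta^-(v))\le1$, its relaxation is equivalent to those of a second cut formulation and a flow formulation.

\subsection{The directed formulations}

\begin{theorem}\label{thm:gap}
For every integer $m\ge2$ there is an instance with $m+3$ vertices, one scenario, two terminals, and distortion at most $m^2$, on which all three directed formulations have integrality gap at least $m/3$.
\end{theorem}
\begin{proof}
The vertices are $r,h,u_1,\dots,u_m,t$, and the terminals are $r$ and $t$.
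The first-stage and second-stage costs are
\[
(m,1)\text{ on }\{r,h\},\qquad(1,m)\text{ on }\{h,u_i\},\qquad(1,1/m)\text{ on }\{u_i,t\}.
\]
Condition \eqref{eq:distortion} holds with $\sigma^1=1/m$ and $\kappa=m^2$.
A nonempty first-stage tree contains $\{r,h\}$.
If the tree is empty, some edge $\{h,u_i\}$ is bought in the second stage.
Hence $\OPT\ge m$.

Set $z^0=1/m$ on $(r,h)$ and on all arcs $(h,u_i)$.
Set $z^1=1-1/m$ on $(r,h)$ and $z^1=1/m$ on all arcs $(u_i,t)$.
All other variables are $0$.
Every vertex with positive first-stage indegree has indegree $1/m$ and is reached from $r$ by a path of capacity $1/m$.
So \eqref{eq:first} holds.
The vector $z^0+z^1$ is a unit flow from $r$ to $t$, which gives \eqref{eq:scenario}.
The two additional constraints hold as well.
The objective value is $1+1+(1-1/m)+1/m=3$.
\qed
\end{proof}

\subsection{Nested cuts}

In this example the flow uses first-stage arcs after second-stage arcs.
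This is never necessary in an integer solution.
Gupta, Ravi, and Sinha \cite{GRS} impose the corresponding monotonicity on undirected flows for proportional costs.
For the directed model we express it by the \emph{nested cuts}
\begin{equation}\label{eq:nested}
z^0(\delta^-(S))+z^k(\delta^-(S'))\ge1\qquad\forall k\in\cK,\ \forall S'\subseteq S\subseteq V_r\colon S'\cap T^k_r\neq\emptyset .
\end{equation}
Let $\nc$ be $\dc$ together with \eqref{eq:nested}.
The fractional solution above violates \eqref{eq:nested} for $S=V_r$ and $S'=\{u_1,\dots,u_m,t\}$.

\begin{lemma}
Formulation $\nc$ is a correct model of the rSSTP, and the nested cuts can be separated in polynomial time.
\end{lemma}
\begin{proof}
It suffices for correctness that some optimum solution satisfies \eqref{eq:nested}.
Orient $E^*$ away from $r$, and orient inclusion-minimal optimum second-stage forests away from $U^*$.
A terminal $t\in S'\cap T^k_r$ is reached by a first-stage path from $r$ to some $u\in U^*$, followed by a second-stage path from $u$ to $t$.
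If $u\in S$, the first path enters $S$.
Otherwise $u\notin S'$, and the second path enters $S'$.

For the separation, take two copies of $(V,A)$ with capacities $z^0$ and $z^k$.
Add an arc of infinite capacity from the first to the second copy of every vertex.
Consider the cuts between $r$ in the first copy and a terminal $t\in T^k_r$ in the second.
Those of finite capacity correspond exactly to the pairs $t\in S'\subseteq S\subseteq V_r$, and their capacity is the left-hand side of \eqref{eq:nested}.
\qed
\end{proof}

The cut relaxation of the GSTP asks for $x\ge0$ with $x(\delta(S))\ge1$ for every $S\subseteq V_r$ that contains a group.
Let $\gamma$ be its worst integrality gap for $n$ vertices and at most $2nK$ groups.
By \cite{GKR,FRT}, $\gamma=\cO(\log^2n\,\log(nK))$.

\begin{theorem}\label{thm:nested}
For arbitrary costs, the integrality gap of $\nc$ is at most $\max\{2\gamma,4\}=\cO(\log^2n\,\log(nK))$.
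\end{theorem}
\begin{proof}
Let $z$ be a solution of the relaxation, and put $x^k_{\{u,v\}}:=z^k_{uv}+z^k_{vu}$ for $k=0,\dots,K$.
For a scenario $k$, consider the sets $N(C,\tau)$ with respect to $d^k$, where $\tau\ge0$ and $r\notin C\in\cC_{2\tau}(T^k)$.
These sets avoid $r$ and meet $T^k_r$.
They form a laminar family, so there are fewer than $2n$ of them.
Declare such a set $S'$ to be a group if $z^k(\delta^-(S'))<1/2$.

By \eqref{eq:nested}, every $S\subseteq V_r$ containing a group has $x^0(\delta(S))\ge1/2$.
Thus $2x^0$ is feasible for the cut relaxation of the GSTP.
Hence some tree with vertex set $U\ni r$ meets all groups and costs at most $2\gamma\sum_ec^0_ex^0_e$.
We use it as the first stage.

Suppose that $C$ is counted in \eqref{eq:M} at level $\theta=2\tau$.
Then $r\notin C$, and $U$ misses $N(C,\tau)$.
So this set was not declared a group, and $x^k(\delta(N(C,\tau)))\ge1/2$.
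Lemma~\ref{lem:moats} now gives
\[
M^k(U)\ \le\ 4\int_0^\infty\sum_{C\in\cC_{2\tau}(T^k)}x^k\bigl(\delta(N(C,\tau))\bigr)\,\mathrm{d}\tau\ \le\ 4\,p^k\sum_{e\in E}c^k_ex^k_e .
\]
Summing over the scenarios completes the proof.
\qed
\end{proof}

\end{document}
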